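# Optimal Memoryless Search for the Waiting Stations of an M/M/1 Queue in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an $M/M/1$ queue with a sequence of waiting stations, arriving customers must find vacant stations and the server must find occupied ones. Eschenfeldt, Gross and Pippenger showed that if both scan the stations in order, the mean length of a search grows like $\log\bigl(1/(1-\lambda)\bigr)$ as the load $\lambda$ tends to $1$. We determine how far this can be reduced by memoryless algorithms, in which a search may be adaptive and randomized, but learns about the stations only by inspecting them one at a time, and must inspect the station it selects. For constants $\alpha,\beta>1$, there is such an algorithm, independent of $\lambda$, whose equilibrium mean search lengths are asymptotically at most $\alpha$ for the customers and $\beta$ for the server if and only if $(\alpha-1)(\beta-1)>1$. If the algorithm may depend on $\lambda$, the condition becomes $(\alpha-1)(\beta-1)\ge1$. The best limiting average is thus two inspections per search. The upper bounds are achieved by scanning in random orders, with all moments bounded. For deterministic algorithms, the best limiting average lies between $2.95$ and $3$.

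**Keywords:** Queueing theory, search algorithms, decision trees, lower bounds.

**Subject Classification:** 60K25, 90B22, 68P10

## 1. Introduction

This paper concerns the amount of searching needed to operate the waiting room of an $M/M/1$ queue. Customers arrive at rate $\lambda<1$ and are served at rate $1$. There are waiting stations $1,2,\ldots$, each holding at most one customer. A customer who finds the server busy must locate a vacant station, and remains there until called. A server that finishes a service while customers are waiting must locate an occupied station. We let $A$ and $B$ denote the numbers of inspections made in equilibrium in a customer's search and in a server's search, respectively, and we write $a=\mathrm{Ex}[A]$ and $b=\mathrm{Ex}[B]$.

Eschenfeldt, Gross and Pippenger [E2] analyzed the algorithm in which both parties inspect $1,2,\ldots$ and stop at the first suitable station. (Their random variable $I$, conditioned to be positive, is our $A$.) For this algorithm, $A$ and $B$ are distributed as the maximum number $K$ of customers present during a busy period:
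$$\Pr[K>n]=\frac{(1-\lambda)\lambda^n}{1-\lambda^{n+1}}.\tag{1.1}$$
They obtained complete asymptotic expansions for the moments as $\lambda\to1$, with leading terms
$$\mathrm{Ex}[K]\sim\log\frac1{1-\lambda},\qquad \mathrm{Ex}[K^r]\sim\frac{r!\,\zeta(r)}{(1-\lambda)^{r-1}}\quad(r\ge2).\tag{1.2}$$
In a sequel [E3] they treated the waiting time under the same algorithm. We shall ask how much of the growth in (1.2) is unavoidable.

Searchers who knew the length of the queue could use the stations as a stack, making one inspection each. The algorithm of [E2] needs no such record, and this is the feature we shall retain. A *procedure* is a binary decision tree, possibly infinite. Each internal node inspects a station, and branches according as it is vacant or occupied. Each leaf selects a station that has been inspected on the way to that leaf and found suitable (vacant for a customer, occupied for the server). A procedure may pass over suitable stations, and repeated inspections are counted. A *scan* is a procedure that follows a fixed sequence of stations and selects the first suitable one.

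An *algorithm* is a pair of probability distributions on procedures, one for the customers and one for the server. Each search draws its procedure independently of the past, and must terminate with probability one in every situation that can arise. Thus all algorithms in this paper are memoryless. An algorithm is *scanning* if it uses only scans, and *deterministic* if each party has just one procedure.

In Section 2 we shall prove a lower bound for all algorithms.

*Theorem 1:* For every algorithm and every $0<\lambda<1$ for which $a$ and $b$ are finite,
$$(a-1)(b-\lambda)\ge\lambda\left(\frac{1-\lambda}{e}\right)^{1-\lambda}.\tag{1.3}$$
If the algorithm does not depend on $\lambda$, and if $a$ and $b$ have finite limits $\alpha$ and $\beta$ along some sequence $\lambda\to1$, then $(\alpha-1)(\beta-1)>1$.

By the inequality of arithmetic and geometric means, (1.3) implies
$$\frac{a+b}2\ge2-O\left((1-\lambda)\log\frac1{1-\lambda}\right).$$

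The curve $(a-1)(b-1)=1$ has a simple interpretation. In a table with a fraction $p$ of its stations occupied, independent uniform inspections give $a=1/(1-p)$ and $b=1/p$. No table holding the whole queue has a nearly constant density, however, since the standard deviation of the queue length is comparable to its mean. In Section 3 we shall hold the density of one table near $p$ by means of a hierarchy of larger tables that are seldom consulted. Let $g_r(s)=\sum_{t\ge1}t^r s(1-s)^{t-1}$ denote the $r$-th moment of the geometric distribution with mean $1/s$.

*Theorem 2:* Let $0<p<1$. There are scanning algorithms, indexed by the integers $m\ge4$ and independent of $\lambda$, with the following properties for every integer $r\ge1$. For each $m$, the moments $\mathrm{Ex}[A^r]$ and $\mathrm{Ex}[B^r]$ are bounded for $1/2\le\lambda<1$. Furthermore,
$$\limsup_{m\to\infty}\,\limsup_{\lambda\to1}\,\mathrm{Ex}[A^r]\le g_r(1-p)\tag{1.4}$$
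and
$$\limsup_{m\to\infty}\,\limsup_{\lambda\to1}\,\mathrm{Ex}[B^r]\le g_r(p).\tag{1.5}$$

Together these theorems determine which bounds on the means can be achieved.

*Corollary:* Let $1<\alpha,\beta<\infty$. The bounds $\limsup_{\lambda\to1}a\le\alpha$ and $\limsup_{\lambda\to1}b\le\beta$ are achieved by some algorithm independent of $\lambda$ if and only if $(\alpha-1)(\beta-1)>1$. They are achieved by some family of algorithms depending on $\lambda$ if and only if $(\alpha-1)(\beta-1)\ge1$. In both cases scanning algorithms suffice.

Necessity follows from Theorem 1 on passing to a sequence along which $a$ and $b$ converge. For sufficiency in the first case, we choose $p$ with $1/(1-p)<\alpha$ and $1/p<\beta$, and fix a large $m$. In the second case we take $p=1/\beta$, and let $m\to\infty$ sufficiently slowly as $\lambda\to1$. By a diagonal argument, this can be done so that every moment remains bounded.

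Thus adaptive searches have no asymptotic advantage in the mean over random scans. Without randomization the situation is different, as we shall show in Section 4.

*Theorem 3:*

(i) If the customers choose among at most $d$ scans, then, whatever procedures the server uses, $\Pr[A>t]\ge\Pr[K>dt]$ for all integers $t\ge0$. Hence $\mathrm{Ex}[A^r]\ge \mathrm{Ex}[K^r]/d^r$ for $r\ge1$.

(ii) If the customers use a single procedure, which may depend on $\lambda$, then, whatever procedures the server uses,
$$\liminf_{\lambda\to1}a\ge\sum_{n\ge1}\frac{\log_2\bigl(n(n+1)\bigr)}{n(n+1)}=2.952\ldots.\tag{1.6}$$

(iii) There is a deterministic algorithm, independent of $\lambda$, for which $A$ and $B$ are both distributed as $2\lfloor\log_2K\rfloor+1$. For this algorithm $a=b<3$, and $a\to3$ as $\lambda\to1$.

Assertions (i) and (ii) also hold with the roles of the customers and the server exchanged.

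The case $d=1$ of (i) shows that the algorithm of [E2] is optimal among deterministic scanning algorithms, for every moment and every $\lambda$. The growth in (1.2) can be removed by either adaptivity or randomization, but randomization is needed to approach two inspections per search.

We know of no earlier lower bounds or improved algorithms for this problem. The closest work apart from [E2, E3] concerns hashing and allocation. Yao [Y] proved that uniform probing asymptotically minimizes the average retrieval cost when keys take the first vacant cell in their probe sequences. Farach-Colton, Krapivin and Kuszmaul [F] showed that this cost can be reduced by passing over vacant cells. Making a few random inspections in each of a succession of tables, as our customers will in Section 3, is an idea found in the multilevel hashing of Broder and Karlin [B3], the LevelArray of Alistarh, Kopinsky, Matveev and Shavit [A], and the funnel hashing of [F]. In those works the capacity is fixed in advance, and there is no second party seeking an arbitrary occupied cell.

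## 2. Lower Bounds

We begin with the Markov chain that will be used throughout the paper. Its state is the set $S$ of occupied stations. If the server's idle periods are deleted, $S$ gains an element at rate $\lambda$ and, when non-empty, loses one at rate $1$. The chain is positive recurrent on the countable set of states reachable from $\emptyset$, and "state" will always mean a member of this set. The equilibrium distribution $\mu$ is positive on every state and satisfies
$$\mu(|S|=j)=(1-\lambda)\lambda^j.$$
Since the rates are constant, a searching customer encounters the distribution $\mu$, and the searching server encounters $\mu$ conditioned on $S\ne\emptyset$. Each kind of search occurs at overall rate $\lambda$.

We shall also view the chain in discrete *steps*. Each step is independently an arrival with probability $\lambda/(1+\lambda)$, and otherwise a departure, which has no effect when $S=\emptyset$. The equilibrium distribution is again $\mu$. By *balance* we shall mean the fact that, in equilibrium, any set of states is entered and left at equal rates (see for example Kelly [K, Chapter 1]).

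Our strategy for (1.3) is to follow the quantity $\log\mu(S)$. Its mean change per step is zero, whereas a party whose searches are very short must tend to decrease it.

Let $c(T,S)$ be the number of inspections made by the procedure $T$ in state $S$, and let $TS$ be the resulting state. The following lemma is a form of the familiar argument bounding sensitivity by decision-tree depth (see Nisan [N1]).

*Lemma 1:* Suppose that $T$ terminates on $S'$. If $TS=S'$, then the station at which $S$ and $S'$ differ is inspected and found unsuitable when $T$ is applied to $S'$. Consequently there are at most $c(T,S')-1$ states $S$ with $TS=S'$.

*Proof:* Let $i$ be the station in question. When applied to $S$, the procedure selects $i$, and therefore inspects it. The runs on $S$ and $S'$ agree until the first inspection of $i$, so the run on $S'$ also inspects $i$. Since $i$ is suitable in $S$, it is unsuitable in $S'$. Distinct states $S$ give distinct stations $i$, and the run on $S'$ inspects at least one suitable station besides these. ∎

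Let $R=\mu(TS)/\mu(S)$ for a customer's search in equilibrium, and let $R'$ be the same ratio for a server's search. Writing $\mathrm{Ex}_T$ for the average over procedures, we obtain from Lemma 1
$$\mathrm{Ex}[R]=\mathrm{Ex}_T\sum_S\mu(TS)\le \mathrm{Ex}_T\sum_{S'}\mu(S')\bigl(c(T,S')-1\bigr)=a-1.\tag{2.1}$$
For the server, the lemma applies when $S'\neq\emptyset$, that is, when $|S|\ge2$. Thus
$$\mathrm{Ex}\bigl[R'\bigm| |S|\ge2\bigr]\le\frac1{\lambda^2}\,\mathrm{Ex}_T\sum_{S'\ne\emptyset}\mu(S')\bigl(c(T,S')-1\bigr)=\frac{b-1}\lambda.\tag{2.2}$$

The searches that empty the room must be treated separately. Put $\varepsilon=1-\lambda$. A fraction $\varepsilon$ of the server's searches have $|S|=1$, so their mean length is at most $u=b/\varepsilon$. In such a search the occupied station has the distribution $\nu_i=\mu(\{i\})/(\varepsilon\lambda)$, and $R'=1/(\lambda\nu_i)$.

Fix a procedure whose mean length under $\nu$ is at most $u$. In state $\{i\}$ it follows the path on which every answer is "vacant" until it first inspects $i$, say at inspection number $t_i$. The $t_i$ are distinct positive integers, and $\sum_i\nu_it_i\le u$. The numbers $q_i=e^{-t_i/u}/u$ therefore have sum at most $1$, and Gibbs' inequality gives
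$$\sum_i\nu_i\log\frac1{\nu_i}\le\sum_i\nu_i\log\frac1{q_i}\le\log(eu).$$
Hence
$$\mathrm{Ex}\bigl[\log R'\bigm| |S|=1\bigr]\le\log\frac{eb}{\varepsilon\lambda}.\tag{2.3}$$

Let $C_\lambda=\lambda(\varepsilon/e)^\varepsilon$ denote the right-hand side of (1.3). Applying Jensen's inequality to (2.2), and combining the result with (2.3), we obtain
$$\mathrm{Ex}[\log R']\le\lambda\log\frac{b-1}\lambda+\varepsilon\log\frac{eb}{\varepsilon\lambda}
=\log\frac{(b-1)^\lambda\, b^\varepsilon}{C_\lambda}\le\log\frac{b-\lambda}{C_\lambda},\tag{2.4}$$
because $(b-1)^\lambda b^\varepsilon\le\lambda(b-1)+\varepsilon b=b-\lambda$.

We claim next that
$$\mathrm{Ex}[\log R]+\mathrm{Ex}[\log R']=0.\tag{2.5}$$
Let $\Delta$ be the change in $\log\mu(S)$ at a step in equilibrium. Its positive part has finite mean by (2.1), (2.2) and (2.3), the variable in (2.3) being non-negative. Between successive visits to $\emptyset$ the changes sum to zero, so their positive and negative parts have equal sums. The expected sum of a non-negative function of the steps over such a cycle is its equilibrium mean divided by $\mu(\emptyset)$ (see for example Norris [N2, Section 1.7]). Thus $\Delta$ is integrable and has mean zero. Its mean is also $\lambda/(1+\lambda)$ times the left-hand side of (2.5), which proves the claim.

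From (2.1), (2.4) and (2.5) we have
$$\log(a-1)\ge\log \mathrm{Ex}[R]\ge \mathrm{Ex}[\log R]\ge\log\frac{C_\lambda}{b-\lambda},\tag{2.6}$$
and this proves (1.3).

It remains to prove the strict inequality in Theorem 1. Since $C_\lambda\to1$, we already have $(\alpha-1)(\beta-1)\ge1$. Suppose that equality holds, and put $\rho=\alpha-1>0$. We shall show that too many customers would then select stations from a fixed finite set. All limits will be taken along the given sequence, with $\lambda\ge1/2$.

Both ends of (2.6) tend to $\log\rho$. Hence $\mathrm{Ex}[R]\to\rho$ and $\mathrm{Ex}[h(R/\rho)]\to0$, where $h(x)=x-1-\log x\ge0$. Since $h(x)\ge x/7$ for $x\ge2$, it follows that
$$\mathrm{Ex}[R;\,R\le2\rho]\to\rho.$$

For a customer's procedure $T$, let $P(T,S')$ be the number of states $S$ such that $TS=S'$ and $\mu(S')\le2\rho\,\mu(S)$. If $S'$ has distribution $\mu$ and is independent of $T$, the calculation in (2.1) gives $\mathrm{Ex}[P]=\mathrm{Ex}[R;\,R\le2\rho]\to\rho$. The non-negative integer $c(T,S')-1-P(T,S')$ therefore has mean tending to zero. Call $(T,S')$ *tight* if this integer vanishes. Then
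$$\Pr[(T,S')\text{ is not tight}]\to0.\tag{2.7}$$
By Lemma 1, in a tight search every inspection but one finds an occupied station. The station selected is thus the first vacant station inspected, and it is among the first $P(T,S')+1$ stations on the path of $T$ on which every answer is "occupied".

By balance, arrivals lead into $S'$ at a rate no greater than $(1+\lambda)\mu(S')$. Thus for every state $S'$,
$$\mathrm{Ex}_T\sum_{S:\,TS=S'}\mu(S)\le\frac{1+\lambda}\lambda\,\mu(S')\le3\mu(S').\tag{2.8}$$
In particular $\mathrm{Ex}_T\,P(T,S')\le6\rho$. Setting $t=\lceil24\rho\rceil$, we see from Markov's inequality that, for each $S'$, we have $P(T,S')+1\le t$ with probability at least $3/4$.

The distribution of $T$ does not depend on $\lambda$. We can therefore fix $N$ so that, with probability at least $3/4$, the first $t$ stations on its all-occupied path lie in $\{1,\ldots,N\}$. For every state $S'$, the probability that a customer selects a station in $\{1,\ldots,N\}$ is then at least
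$$\tfrac12-\Pr\nolimits_T[(T,S')\text{ is not tight}].$$

Now draw a state from $\mu$, and subject it to $3N$ consecutive arrivals. By (2.8), the distribution after $k$ arrivals is at most $3^k\mu$ at every state. By (2.7), each of the $3N$ searches is therefore tight with probability tending to $1$. The expected number of these customers who select stations in $\{1,\ldots,N\}$ is thus at least $3N/2-o(1)$. But these stations can receive at most $N$ of them. This contradiction completes the proof of Theorem 1.

## 3. Random Scanning Algorithms

In this section we shall prove Theorem 2. Fix $0<p<1$, let $m\ge4$, and put $\delta=m^{-1/2}$. We divide the stations into consecutive blocks $V_0,V_1,\ldots$, where $V_k$ has $m_k=4^km$ stations. We set
$$w_0=1-\delta,\qquad l_0=\left\lceil\frac{\log\delta}{\log p}\right\rceil,$$
and, for $k\ge1$,
$$w_k=m_k^{-1/2}=2^{-k}\delta,\qquad l_k=\lceil\log^2m_k\rceil.$$
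Then $\sum_{k\ge0}w_k=1$ and $p^{l_0}\le\delta<p^{l_0-1}$. The algorithm is as follows.

- A customer makes $l_0$ independent uniform inspections in $V_0$, then $l_1$ in $V_1$, and so on, stopping at the first vacant station.
- The server makes independent inspections, stopping at the first occupied station. For each inspection it chooses block $V_k$ with probability $w_k$, and then a uniform station in that block.

Both sequences can be drawn in advance, so this is a scanning algorithm. Both searches terminate with probability one.

Let $X_k=|S\cap V_k|$, $x_k=X_k/m_k$ and $Y_k=X_0+\cdots+X_k$. Each inspection by the server succeeds with probability
$$W=\sum_{k\ge0}w_kx_k\le1.$$
Given $S\ne\emptyset$, the length $B$ is geometric with mean $1/W$, and a given occupied station of $V_k$ is selected with probability $w_k/(m_kW)$. We have $w_k/m_k\ge m_k^{-3/2}$ for every $k\ge0$.

The danger is that a customer will be left behind in a distant block after the nearer blocks have emptied, making $W$ very small. For $k\ge1$, let $E_k$ be the event
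$$X_{k+1}>0\quad\text{and}\quad Y_k\le m_k/2.$$
This event will be rare because a customer in $V_{k+1}$ waits $O(m_k^{3/2})$ steps on average, while the queue length needs on the order of $m_k^2$ steps to change by a fixed fraction of $m_k$.

*Lemma 2:* For every $Q>0$ and all $k\ge1$, we have $\mu(E_k)=O(m_k^{-Q})$, with a constant depending only on $Q$.

*Proof:* Put $n=m_k$ and $\tau=\lceil n^{7/4}\rceil$. Let $S_0,\ldots,S_\tau$ be successive states of the discrete chain in equilibrium. We shall bound the probabilities of three events, and then show that one of them must occur if $E_k$ holds at time $\tau$.

The first event is that some station of $V_{k+1}$ is occupied at all the times $0,\ldots,\tau$. While such a station is occupied, each step vacates it with conditional probability at least $\frac12(4n)^{-3/2}$. The first event thus has probability at most
$$4n\exp(-n^{1/4}/16).\tag{3.1}$$

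The second event is that some customer who arrives when $X_k\le3n/4$ selects a station beyond $V_k$. Such a customer must fail in all $l_k$ inspections of $V_k$. The second event thus has probability at most
$$\tau\,(3/4)^{\log^2n}.\tag{3.2}$$

The third event is that $|S_t|-|S_\tau|>n/4$ for some $t$. The sequence $|S_t|$ is a stationary birth-and-death chain, and is therefore reversible. So the third event has the same probability as the event that $|S_t|-|S_0|>n/4$ for some $t$. The latter requires an interval of steps in which arrivals outnumber departures by more than $n/4$: take the interval ending at $t$ and starting at the last preceding visit to $\emptyset$, or at $0$ if there is none.

By Hoeffding's inequality [H], a sum of at most $\tau$ independent variables with values $\pm1$ and non-positive means exceeds $y>0$ with probability at most $\exp\bigl(-y^2/(2\tau)\bigr)$. There are at most $\tau^2$ intervals, and $\tau\le2n^{7/4}$. The third event thus has probability at most
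$$\tau^2\exp(-n^{1/4}/64).\tag{3.3}$$

Suppose now that $E_k$ holds at time $\tau$, and that neither of the first two events occurs. Then some customer entered $V_{k+1}$ during these steps, and did so when $Y_k\ge X_k>3n/4$. Let $t<\tau$ be the last time at which $Y_k>3n/4$. The step from $t$ to $t+1$ is a departure. Every later step starts with $X_k\le3n/4$, and so places no customer beyond $V_k$. Hence $|S|-Y_k$ does not increase from time $t$ to time $\tau$. Since $Y_k$ falls by more than $n/4$, so does $|S|$, and the third event occurs.

Thus $\mu(E_k)$ is at most the sum of (3.1), (3.2) and (3.3), each of which is $O(n^{-Q})$. ∎

We shall call a non-negative quantity depending on $m$ and $\lambda$ *negligible* if its upper limit as $\lambda\to1$ is $O(m^{-Q})$, as $m\to\infty$, for every $Q$. A negligible quantity remains so when multiplied by a fixed power of $m$.

We consider the server first. If $S$ meets $V_0\cup V_1$, then $W\ge m_1^{-3/2}$. If the first block that $S$ meets is $V_{k+1}$, with $k\ge1$, then $E_k$ holds and $W\ge m_{k+1}^{-3/2}$. For any set $G$ of non-empty states, we therefore have
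$$\sum_{S\in G}\mu(S)\,W^{-r}\le m_1^{3r/2}\mu(G)+\sum_{k\ge1}m_{k+1}^{3r/2}\,\mu(E_k).\tag{3.4}$$
By Lemma 2, the last sum is $O(m^{-Q})$ for every $Q$, uniformly in $\lambda$. Comparison with the rising factorial moment gives $g_r(s)\le r!/s^r$, and
$$\mathrm{Ex}[B^r]=\frac1\lambda\sum_{S\ne\emptyset}\mu(S)\,g_r(W).\tag{3.5}$$
Thus (3.4) shows that, for each $m$, every moment of $B$ is bounded for $1/2\le\lambda<1$.

To obtain (1.5), we must show that $x_0$ is seldom much less than $p$. As a preliminary, we claim that the event $D$ that $x_1<1/6$ has negligible probability. Suppose that $|S|>5m$ and that none of the $E_k$ holds. Since $m_0+m_1=5m$, we have $X_{k+1}>0$ for some $k\ge1$. Then $Y_k>m_k/2$. Since $m_0+\cdots+m_{k-1}<m_k/3$, it follows that $X_k>m_k/6$. Repeating this argument with decreasing $k$, we reach $x_1>1/6$. Hence
$$\mu(D)\le(5m+1)(1-\lambda)+\sum_{k\ge1}\mu(E_k),$$
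which proves the claim.

Let $\pi_j=\mu(X_0=j)$. Outside $D$, the server selects a station of $V_1$ with probability $w_1x_1/W\ge\delta/12$. Balance for the set of states with $X_0\le j$ therefore gives, for $0\le j<m$,
$$\lambda\bigl(1-(j/m)^{l_0}\bigr)\pi_j\le(1-\delta/12)\,\pi_{j+1}+\mu(D).\tag{3.6}$$

Fix $0<\xi<p/2$. If $m$ is sufficiently large and $j\le(p-\xi)m$, then
$$(j/m)^{l_0}\le\delta\,(1-\xi/p)^{l_0}\le\delta/48.$$
If also $1-\lambda\le\delta/48$, the coefficient of $\pi_j$ in (3.6) is at least $1-\delta/24$. Since $1-\delta/12\le(1-\delta/24)^2$, we obtain
$$\pi_j\le(1-\delta/24)\,\pi_{j+1}+2\mu(D).$$
For $j\le(p-2\xi)m$ we may apply this inequality $\lfloor\xi m\rfloor$ times in succession. Summing over these $j$ yields
$$\mu(x_0\le p-2\xi)\le m\exp\bigl(-\delta\lfloor\xi m\rfloor/24\bigr)+2m^2\mu(D),$$
which is negligible because $\delta m=\sqrt m$.

By (3.4), the states with $x_0\le p-2\xi$ make a negligible contribution to (3.5). In all other states $W\ge(1-\delta)(p-2\xi)$. Since $g_r$ is continuous and decreasing, the left-hand side of (1.5) is at most $g_r(p-2\xi)$. Letting $\xi\to0$ proves (1.5).

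We next consider the customers. Let $Z$ be the station that a customer selects. By balance, customers enter each block at the rate at which the server removes them from it. Thus for $k\ge1$,
$$\Pr[Z\in V_k]=\mathrm{Ex}\bigl[w_kx_k/W\bigm|S\ne\emptyset\bigr]\le w_k\,b.\tag{3.7}$$
If $Z\in V_k$ with $k\ge1$, then $A\le l_0+\cdots+l_k=O(k^3\log^2m)$. Consequently
$$\mathrm{Ex}[A^r;\,A>l_0]\le b\sum_{k\ge1}w_k(l_0+\cdots+l_k)^r=O\bigl(b\,\delta\log^{2r}m\bigr),\tag{3.8}$$
with a constant depending only on $p$ and $r$. This shows that, for each $m$, every moment of $A$ is bounded for $1/2\le\lambda<1$. By the case $r=1$ of (1.5), the expression (3.8) tends to zero when first $\lambda\to1$ and then $m\to\infty$.

For $0\le t\le l_0$ we have $\Pr[A>t]=\mathrm{Ex}[x_0^t]$, the expectation being taken under $\mu$. Summing (3.7) gives $\mathrm{Ex}[x_0^{l_0}]\le\delta b$. Hölder's inequality then gives
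$$\Pr[A>t]\le s^t\quad(0\le t\le l_0),\qquad\text{where}\quad s=(\delta b)^{1/l_0}\le p\,(b/p)^{1/l_0}.$$
The upper limit of $s$, when first $\lambda\to1$ and then $m\to\infty$, is at most $p$. Once $s<1$, we have $\mathrm{Ex}[\min(A,l_0)^r]\le g_r(1-s)$. Adding (3.8) proves (1.4), and completes the proof of Theorem 2.

## 4. Deterministic Algorithms

All three parts of Theorem 3 will follow from an extremal property of the distribution (1.1). As before, let $Z$ be the station selected by a customer. By balance, the station selected by the server has the same distribution, so it will suffice to prove (i) and (ii) for the customers.

*Lemma 3:* For every algorithm and every set $V$ of $n$ stations,
$$\Pr[Z\notin V]\ge\Pr[K>n].\tag{4.1}$$
Equality holds if both parties select a station of $V$ whenever $V$ contains a suitable one.

*Proof:* Let $\pi_j=\mu(|S\cap V|=j)$. For $0\le j<n$, let $f_j$ be the rate at which $|S\cap V|$ changes from $j$ to $j+1$. By balance, this is also the rate of the reverse change. Hence $f_j\le\lambda\pi_j$ and $f_j\le\pi_{j+1}$, with equality in both under the stated condition.

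For $-1\le j\le n$, put
$$\theta_j=\frac{1-\lambda^{n-j}}{1-\lambda^{n+1}}.$$
These numbers lie in $[0,1]$, with $\theta_{-1}=1$ and $\theta_n=0$. For $0\le j\le n$ they satisfy
$$\lambda\theta_j+1-\theta_{j-1}=\frac{\lambda(1-\lambda^n)}{1-\lambda^{n+1}}=\lambda\Pr[K\le n].$$
Therefore
$$\begin{aligned}
\lambda\Pr[Z\in V]=\sum_{0\le j<n}f_j
&\le\sum_{0\le j<n}\bigl(\theta_j\lambda\pi_j+(1-\theta_j)\pi_{j+1}\bigr)\\
&=\sum_{0\le j\le n}(\lambda\theta_j+1-\theta_{j-1})\,\pi_j\\
&=\lambda\Pr[K\le n],
\end{aligned}$$
with equality under the stated condition. ∎

To prove (i), we take $V$ to be a set of $dt$ stations containing the first $t$ stations of each scan. If $Z\notin V$, then $A>t$, so (4.1) gives $\Pr[A>t]\ge\Pr[K>dt]$. Thus $A$ stochastically dominates $\lceil K/d\rceil$, and the bound on the moments follows.

To prove (ii), we choose, for each station that the procedure can select, a leaf of least depth selecting it. There are infinitely many such stations by (4.1), and only finitely many leaves of each depth. We list the stations in order of these depths $h_1\le h_2\le\cdots$. Kraft's inequality gives $\sum_n2^{-h_n}\le1$. If $Z$ is the $n$-th station in the list, then $A\ge h_n$. By (4.1), the position of $Z$ in the list stochastically dominates $K$. Hence
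$$a\ge\sum_{n\ge1}h_n\Pr[K=n]\ge\sum_{n\ge1}\Pr[K=n]\log_2\frac1{\Pr[K=n]},$$
where the last step is the entropy bound for prefix codes (see for example Cover and Thomas [C, Chapter 5]). From (1.1) we have
$$\Pr[K>n]=\frac{\lambda^n}{1+\lambda+\cdots+\lambda^n},\tag{4.2}$$
which for $n\ge1$ increases strictly to $1/(n+1)$ as $\lambda\to1$. Thus $\Pr[K=n]\to1/\bigl(n(n+1)\bigr)$, and Fatou's lemma yields (1.6). (Prefix codes for this limiting distribution and other power laws have been studied by Baer [B1].)

For (iii), we adapt the doubling search of Bentley and Yao [B2], whose lengths are those of Elias's gamma code [E1]. For $k\ge0$, let block $k$ consist of the stations $2^k,\ldots,2^{k+1}-1$. Each block is kept as a separate stack, so that its occupied stations form an initial segment.

A customer inspects the last station of each of the blocks $0,1,\ldots$ until one is found vacant, say in block $k$. The number of occupied stations in that block then lies in $\{0,\ldots,2^k-1\}$, and binary search determines it with $k$ further inspections. The customer selects the first vacant station of the block.

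The server inspects the first station of each block until one is found occupied, say in block $k$. The number of occupied stations in that block then lies in $\{1,\ldots,2^k\}$, and is again determined with $k$ further inspections. The server selects the last occupied station of the block.

In either case the search makes $2k+1$ inspections. The selected station is among those inspected, since it is the only station that distinguishes the true count from one of its neighboring values.

Both parties use the first block containing a suitable station. Equality therefore holds in (4.1) for $V=\{1,\ldots,2^k-1\}$, and the index of the block used is distributed as $\lfloor\log_2K\rfloor$. This gives the asserted distribution of $A$ and $B$. In particular,
$$a=b=1+2\sum_{k\ge1}\Pr[K>2^k-1].$$
By (4.2), the $k$-th term of the sum increases strictly to $2^{-k}$. Thus $a=b<3$ and $a\to3$, which completes the proof of Theorem 3.

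## 5. Conclusion

For memoryless algorithms, the best limiting value of $(a+b)/2$ is $2$ when randomization is allowed, lies between $2.952\ldots$ and $3$ when it is not, and is infinite when only a fixed number of scans is available. We have not determined the exact deterministic constant. Nor have we shown that the bounds (1.4) and (1.5) are best possible for $r\ge2$. It would also be interesting to find the curve that replaces $(a-1)(b-1)=1$ when the server, but not the customers, may remember earlier inspections.
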